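\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title{\bf Identifying High-Dimensional Cointegration by Multiscale Eigenanalysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the cointegration space of a $p$-dimensional time series by the eigenvectors of a self-normalized sum of second-moment matrices of temporally aggregated data. The integration orders are unknown real numbers which may all differ, the trends may be correlated with the cointegrating errors, and $p$ is unrestricted. With $n$ observations, $s$ trends and a gap $\Delta$ between the orders of trends and errors, the squared sine of the largest angle between the estimated and true spaces is at most of order $\min\{1,\,p/\int_s^{\min(2p,n)}(n/x)^{2\Delta}dx\}$. No estimator has a better worst-case rate. Consistency is therefore possible exactly when $p$ is of smaller order than $n$, $n\log(n/s)$ or $s(n/s)^{2\Delta}$, according as $\Delta$ is below, at or above $1/2$. The theory of Zhang, Robinson and Yao (2019) for diverging $p$ requires integer orders and $p=o(n^{1/2})$. We also show that their estimator can be inconsistent, even for fixed $p$, when the orders of the trends differ.
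\end{abstract}

\begin{quote}
\noindent{\sc Keywords}: Cointegration, Eigenanalysis, Fractional integration, High dimension, Minimax rate.
\end{quote}

\section{Introduction}

A vector time series is cointegrated when some of its linear combinations are less persistent than the series itself (Engle and Granger 1987). The space of such combinations can be estimated by likelihood within an autoregression (Johansen 1991), or without a dynamic model by principal components (Stock and Watson 1988, Harris 1997). For fractional orders it pays to use only low frequencies (Robinson and Marinucci 2001). For a Gaussian series of fixed dimension, Chen and Hurvich (2006) showed that the eigenvectors of a narrow-band averaged periodogram converge at the rate $n^{-\Delta}$, where $n$ is the sample size and $\Delta$ is the relevant gap between orders.

Zhang, Robinson and Yao (2019), henceforth ZRY, use the eigenvectors of a quadratic function of sample autocovariance matrices, and allow both the dimension $p$ and the number $s$ of trends to diverge. Their theorem for this case assumes integer orders, trends independent of the cointegrating errors, and $p=o(n^{1/2-\tau})$ for some $\tau>0$. For $I(1)$ trends its error bound is $p^{1/2}s/n$. Their fractional theory has $p$ fixed. Gao and Tsay (2021) allow larger $p$ with a fixed number of $I(1)$ trends. Ammon, Hartl and Tschernig (2026) treat a fixed number of pervasive fractional factors, independent of a stationary noise. For large autoregressions, Onatski and Wang (2018) and Bykhovskaya and Gorin (2022) study tests rather than the estimation of the space. Finally, Abry and Didier (2018) and Abry et al.\ (2021, 2024) recover scaling exponents from the eigenvalues of wavelet covariance matrices, also in high dimensions.

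We determine how the attainable accuracy depends jointly on $n$, $p$, $s$ and $\Delta$, with no restriction on $p$, and give one estimator which attains it without knowledge of the orders. For $I(1)$ trends and $I(0)$ errors, ZRY's bound $p^{1/2}s/n$ becomes $s/n$. For fractional orders the rate changes form at $\Delta=1/2$. Below that value the best time scale is set by $p$, above it by $s$, and at $\Delta=1/2$ all scales in between contribute. Our building blocks are wavelet-type covariance matrices, as in the work just cited. The new step in the method is to divide each by an observable noise level before adding them, which selects the right scales automatically. Some change of estimator is needed, because the consistency asserted in ZRY's Theorem 1 fails in general.

Section 2 describes the method. Section 3 gives the upper and lower bounds, a version under weak moment conditions, and a result on ranks. Section 4 gives the counterexample, and Section 5 concludes. Proofs are in the Appendix.

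\section{Methods}

\subsection{Setting}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\lambda_i(\cdot)$ for the $i$th largest eigenvalue, and $\cM(\cdot)$ for a column space. Let $(1-z)^{-d}=\sum_{j\ge0}a_j(d)z^j$. For $t=1,\dots,n$ we observe
\begin{equation}\label{model}
y_t=Ax_t,\qquad x_t^i=\mu_i(t)+\sum_{j=0}^{t-1}a_j(d_i)u^i_{t-j},\quad i=1,\dots,p.
\end{equation}
Here $A$ is an invertible matrix, $\mu_i$ is a polynomial, $u_t=(u_t^1,\dots,u_t^p)'$ has short memory, and $d_1\ge\dots\ge d_p\ge0$ are real. All of these are unknown.

Fix an index $1\le s<p$ at which the order drops, and put
\[
r=p-s,\qquad \delta=d_{s+1},\qquad \Delta=d_s-d_{s+1}>0 .
\]
Write $A=(A_1,A_2)$, where $A_1$ has $s$ columns. The \emph{cointegration space} is $\cC=\cC_s=\cM(A_1)^\perp$. It consists of the vectors $v$ for which $v'y_t$ has order at most $\delta$, and it equals $\cM(A_2)$ if $A$ is orthogonal. The main setting of ZRY has integer orders and $\delta=0$.

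Let $P$ and $\wh P$ be the orthogonal projections on $\cC$ and on an $r$-dimensional estimate $\wh\cC$. We use two distances,
\[
D(\wh\cC,\cC)=\{1-\tr(\wh PP)/r\}^{1/2}=\|\wh P-P\|_F/\sqrt{2r},\qquad D_*(\wh\cC,\cC)=\|\wh P-P\| .
\]
The first is that of ZRY, and the second is the sine of the largest canonical angle. At most $\min(r,s)$ angles are nonzero, so
\begin{equation}\label{DD}
D^2\le (2s/p)D_*^2 .
\end{equation}
When $s/p$ is small, $D$ is small for every estimate, and $D_*$ is the more informative measure.

\subsection{Estimation}

Suppose for now that $s$ is known and $s\le n/2$. Fix an integer $K\ge1$ with $\delta\le K-1/2$. The choice $K=1$ covers all stationary cointegrating errors, whatever the orders of the trends. For $\ell=1,2,4,\dots$ let $m_\ell=n/\ell$. Form the block sums $b_{\ell k}=\sum_{t=(k-1)\ell+1}^{k\ell}y_t$, difference them $K$ times in $k$, and compute their second moments:
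\begin{equation}\label{Wl}
z_{\ell k}=\ell^{-1/2}\sum_{j=0}^K(-1)^j\binom Kj b_{\ell,k-j},\qquad
\wh W_\ell=\sum_{K<k\le m_\ell}z_{\ell k}z_{\ell k}' .
\end{equation}
A component of order $d$ contributes about $m_\ell\ell^{2d}$ to $\wh W_\ell$. The $r$ errors together have operator norm at most of order $(m_\ell+r)\ell^{2\delta}$, and their actual size is revealed by $\lambda_{s+1}(\wh W_\ell)$. With $\cL=\{1,2,4,\dots\}\cap[1,n/s]$, we therefore define
\begin{equation}\label{W}
\wh\nu_\ell=\max_{\ell'\in\cL,\ \ell'\le\ell}\frac{\ell'}{\ell}\,\lambda_{s+1}(\wh W_{\ell'}),\qquad
\wh W=\sum_{\ell\in\cL}\frac{p}{p+m_\ell}\,\frac{\wh W_\ell}{\wh\nu_\ell},
\end{equation}
omitting any term with $\wh\nu_\ell=0$. The estimate $\wh\cC$ is spanned by the eigenvectors for the $r$ smallest eigenvalues of $\wh W$. We write $\wh\cC^{(\ell)}$ for the corresponding estimate based on $\wh W_\ell$ alone.

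The maximum in (\ref{W}) guards against accidentally small eigenvalues at the coarsest scales. The factor $p/(p+m_\ell)$ damps the finest scales, where correlation between trends and errors causes bias. There is no bandwidth or threshold to choose.

\subsection{Determining cointegration ranks}

When $p<n$, take the dyadic $\ell$ with $\ell\le(n/p)^{1/2}<2\ell$. Following the idea of Abry and Didier (2018), put
\begin{equation}\label{dhat}
\wh d_i=\frac{\log\{\lambda_i(\wh W_\ell)/m_\ell\}}{2\log\ell},\qquad
\wh{\mathcal S}=\big\{i:\ \wh d_i-\wh d_{i+1}>(\log(n/p))^{-1/2}\big\}.
\end{equation}
Then $\wh{\mathcal S}$ estimates $\mathcal S=\{i:d_i>d_{i+1}\}$, and the numbers $p-i$, $i\in\wh{\mathcal S}$, estimate the cointegration ranks.

\subsection{Estimation for several integration orders}

Each $s\in\mathcal S$ gives a space $\cC_s$, with projection $P_s$. For consecutive elements $s<s'$ of $\mathcal S$, the difference $P_s-P_{s'}$ projects on the space associated with the single order $d_{s'}$. We estimate it by the projection on the $s'-s$ leading eigenvectors of $\wh P_s-\wh P_{s'}$. By Weyl's inequality, the error in operator norm is at most $2\|\wh P_s-P_s\|+2\|\wh P_{s'}-P_{s'}\|$. It is thus enough to study one $s$.

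\section{Asymptotic Properties}

Theorems \ref{t1}--\ref{t3} hold for finite $n$ and $p$, so they cover fixed and diverging $p$ together. Let $\kappa\ge2$ be a constant, let $u^i=(u_1^i,\dots,u_n^i)'$, and let $u$ be the $np$-vector which stacks $u^1,\dots,u^p$. Define
\begin{equation}\label{rho}
\cJ=\int_s^{\min(2p,n)}(n/x)^{2\Delta}\,dx,\qquad \rho=\min\{1,(p/\cJ)^{1/2}\}.
\end{equation}

\subsection{Convergence rate}

{\bf Condition 1.}
\begin{itemize}
\item[(i)] $\|A\|\le\kappa$, $\|A^{-1}\|\le\kappa$ and $d_1\le\kappa$. Each $\mu_i$ has degree at most $\kappa$.
\item[(ii)] $\delta\le K-1/2$, and $\mu_i$ has degree less than $K$ for $i>s$.
\end{itemize}

\noindent{\bf Condition 2.} $u=\Gamma\ve$, where $\Gamma$ is nonrandom and $\ve$ is a finite or countable sequence of independent variables with mean 0, variance 1 and $\E e^{x\ve_j}\le e^{\kappa^2x^2/2}$ for all real $x$. The eigenvalues of $\mathrm{Var}(u)=\Gamma\Gamma'$ lie in $[\kappa^{-2},\kappa^2]$.

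\medskip
Condition 2 holds for a linear process with independent sub-Gaussian innovation coordinates whose spectral density matrix has eigenvalues bounded away from zero and infinity. It requires neither smoothness of that density nor stationarity. It permits correlation between trends and errors at all leads and lags.

\begin{theorem}\label{t1}
Let $s\le n/2$ and Conditions 1 and 2 hold. For each $\alpha\in(0,1)$ there is a constant $C$, depending only on $\alpha,\kappa,K$, such that with probability at least $1-\alpha^s$,
\[
D_*(\wh\cC,\cC)\le C\rho\qquad\mbox{and}\qquad D(\wh\cC,\cC)\le C(s/p)^{1/2}\rho .
\]
\end{theorem}

For fixed $\Delta$, evaluating the integral gives the following orders, each to be truncated at 1.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
gap & order of $\rho$ & $\rho\to0$ if and only if\\ \hline
$\Delta<1/2$ & $(p/n)^\Delta$ & $p=o(n)$\\
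$\Delta=1/2$ & $\big[p/\{n\log(\min(2p,n)/s)\}\big]^{1/2}$ & $p=o(n\log(n/s))$\\
$\Delta>1/2$ & $(p/s)^{1/2}(s/n)^\Delta$ & $p=o(s(n/s)^{2\Delta})$\\ \hline
\end{tabular}
\end{center}

\begin{remark}\rm
For $I(1)$ trends and $I(0)$ errors, Theorem 3 of ZRY and the remark following it give $D=O_p(p^{1/2}s/n)$ when $p=o(n^{1/2-\tau})$. Theorem \ref{t1} gives $D=O_p(s/n)$ for every $p$. It gives consistency in the stronger distance $D_*$ whenever $ps=o(n^2)$. The theorem also covers stationary long-memory trends, half-integer orders and errors of unequal orders. For fixed $p$ the rate is the $n^{-\Delta}$ of Chen and Hurvich (2006). That many random walks are nearly collinear, which is why $s$ enters, has been noted by Smeekes and Wijler (2021).
\end{remark}

\subsection{Optimality}

For $\delta\ge0$ and $\Delta>0$, let $\mathcal P$ be the set of models (\ref{model}) with
\[
d_1=\dots=d_s=\delta+\Delta,\qquad d_{s+1}=\dots=d_p=\delta,\qquad \mu_i=0,\qquad \|A\|,\|A^{-1}\|\le2,
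\]
in which $u_t$ is a centred stationary Gaussian process and the eigenvalues of $\mathrm{Var}(u)$ lie in $[1/4,4]$. These models satisfy Conditions 1 and 2 for suitable $\kappa$ and $K$.

\begin{theorem}\label{t2}
Let $s\le n/2$ and $\Delta\le\kappa$. For each $\alpha\in(0,1)$ there is a constant $c>0$, depending only on $\alpha$ and $\kappa$, such that every $r$-dimensional estimator $\wt\cC$ satisfies
\[
\sup_{\mathcal P}\Pr\big\{D(\wt\cC,\cC)\ge c(s/p)^{1/2}\rho\ \mbox{ and }\ D_*(\wt\cC,\cC)\ge c\rho\big\}\ge1-\alpha .
\]
If $\Delta>1/2$ and $c$ may depend on $\Delta$, this remains true when the $u_t$ are restricted to be independent $N(0,I_p)$ vectors.
\end{theorem}

Thus $\wh\cC$ attains the minimax rate in both distances, uniformly in $n,p,s$ and in bounded $\Delta$. Since $\wt\cC$ may use the orders, not knowing them costs only a constant factor. The last column of the table is the exact condition for uniformly consistent estimation in $D_*$.

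\begin{remark}\rm
Let $\delta=0$ and $p$ be fixed, and let $a_1$ be the smallest order of a trend. Theorem 1(i) of ZRY states the rate $n^{-2a_1+1}$. By Theorem \ref{t2}, no estimator can improve on $n^{-a_1}$ uniformly, so that rate cannot hold uniformly when $a_1\ge2$. For $\Delta\le1/2$ our least favourable models have cross-spectra which vary near frequency zero. Under parametric short-run dynamics faster rates can be possible; see Hualde and Robinson (2007).
\end{remark}

\subsection{Weaker moment conditions}

In the distance $D$, the sub-Gaussian assumption can be removed by using a single scale.

\medskip
\noindent{\bf Condition 3.} The vector stacking $u^1,\dots,u^s$ satisfies Condition 2, with the exponential moment bound replaced by $\E|\ve_j|^{2+1/\kappa}\le\kappa$. For $i>s$, $\|\E u^iu^{i\prime}\|\le\kappa^2$.

\medskip
Nothing is assumed here about the joint law of the errors, or about their dependence on the trends.

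\begin{theorem}\label{t3}
Let Conditions 1 and 3 hold. For each $\alpha\in(0,1)$ there are constants $H$ and $C$, depending only on $\alpha,\kappa,K$, such that for every $\ell\in\cL$ with $m_\ell\ge Hs$,
\[
\Pr\{D(\wh\cC^{(\ell)},\cC)>C\ell^{-\Delta}\}\le\alpha .
\]
\end{theorem}

The coarsest such scale gives the order $(s/n)^\Delta$ for every $p$. Together with the bound $D^2\le2s/p$, this matches Theorem \ref{t2} if $\Delta>1/2$, which includes all integer orders, and also if $p=O(s)$.

\subsection{Unknown ranks}

The bounds for eigenvalues which underlie Theorem \ref{t1} also justify (\ref{dhat}).

\begin{theorem}\label{t4}
Let Conditions 1(i) and 2 hold, with $d_1\le K-1/2$ and every $\mu_i$ of degree less than $K$. If $p=o(n)$, then $\max_i|\wh d_i-d_i|=O_p(1/\log(n/p))$. If also the nonzero gaps $d_i-d_{i+1}$ are bounded away from zero, then $\Pr(\wh{\mathcal S}=\mathcal S)\to1$.
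\end{theorem}

\section{The estimator based on autocovariances}

Let $\wh\Sigma_j=n^{-1}\sum_{t=1}^{n-j}(y_{t+j}-\bar y)(y_t-\bar y)'$. ZRY estimate $\cC$ by the space $\wh\cC_{\rm ZRY}$ of eigenvectors for the $r$ smallest eigenvalues of $\sum_{j=0}^{j_0}\wh\Sigma_j\wh\Sigma_j'$, with $j_0$ fixed. Their Theorem 1 asserts consistency for any integer orders. However, the end effects of a trend of high order can outweigh the signal of the $I(1)$ trends.

\begin{proposition}\label{p5}
Fix $j_0\ge2$. Let $p=j_0+2$, $r=1$, $(d_1,\dots,d_p)=(3,1,\dots,1,0)$ and $\mu_i=0$. Let $A$ be orthogonal and the $u_t$ be independent $N(0,I_p)$. Let $\xi=x_2-x_1$ be the increment of the latent vector from time 1 to time 2. Then
\[
D(\wh\cC_{\rm ZRY},\cC)\ge|\xi^p|/\|\xi\|-O_p(n^{-1/2}).
\]
\end{proposition}

The vector $\xi$ is nondegenerate Gaussian and does not depend on $n$. Hence $\wh\cC_{\rm ZRY}$ is inconsistent, although ZRY's Condition 1 holds. In the same model, Theorem \ref{t1} with $K=1$ gives $D(\wh\cC,\cC)=O_p(n^{-1})$.

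\section{Conclusions}

One eigenanalysis of the matrix (\ref{W}) estimates a cointegration space at the minimax rate, in any dimension and for any gap between unknown real orders. Our conditions and those of ZRY are not nested. They allow mixing inputs, whereas our trends are linear in independent variables. The lower bound concerns the worst case for given $(n,p,s,\Delta)$, and particular configurations of unequal orders may admit faster rates. We have not studied numerical performance.

\section{Appendix: Technical proofs}

Positive constants $c,C$ may change from line to line. They depend only on $\kappa$ and $K$, and in the proofs of Theorems \ref{t1}--\ref{t3} also on $\alpha$ once it has been used. We write $m$ for $m_\ell$ when $\ell$ is fixed.

\subsection{Preliminary lemmas}

Let $N$ be a matrix whose columns are an orthonormal basis of $\cC$. Let $W$ be non-negative definite with $\lambda_s(W)>0$, and let $\wh P$ project on the eigenvectors for its $r$ smallest eigenvalues. Then $W\succeq\lambda_s(W)(I-\wh P)$. Since $D_*^2=\|N'(I-\wh P)N\|$ and $rD^2=\tr\{N'(I-\wh P)N\}$,
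\begin{equation}\label{basic}
D_*^2\le\|N'WN\|/\lambda_s(W),\qquad rD^2\le\tr(N'WN)/\lambda_s(W).
\end{equation}

Let $\bar K=K+\lceil\kappa\rceil+1$. For $q\in\{K,\bar K\}$, let $X_\ell^{(q)}$ be the matrix with rows $z_{\ell k}'$, $q<k\le m_\ell$, computed as in (\ref{Wl}) with $x_t$ and $q$ in place of $y_t$ and $K$. Write $X_\ell=X^{(K)}_\ell=(X_{\ell1},X_{\ell2})$, where $X_{\ell1}$ has $s$ columns. As $N'A_1=0$,
\begin{equation}\label{WX}
\wh W_\ell=AX_\ell'X_\ell A',\qquad N'\wh W_\ell N=N'A_2X_{\ell2}'X_{\ell2}A_2'N .
\end{equation}
We shall use repeatedly that $\lambda_i(AWA')$ lies between $\kappa^{-2}\lambda_i(W)$ and $\kappa^2\lambda_i(W)$. Put
\[
\psi_\ell(z)=\sum_{j\ge0}\psi_{\ell,j}z^j=\ell^{-1/2-d}(1-z^\ell)^{q+1}(1-z)^{-1-d},\qquad
F^{(q)}_{\ell,d}=(\psi_{\ell,k\ell-t})_{q<k\le m_\ell,\ 1\le t\le n},
\]
with $\psi_{\ell,j}=0$ for $j<0$. If $\mu_i$ has degree less than $q$, the $i$th column of $X_\ell^{(q)}$ equals $\ell^{d_i}F^{(q)}_{\ell,d_i}u^i$.

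\begin{lemma}\label{l6}
Let $0\le d\le q-1/2$ and $F_\ell=F^{(q)}_{\ell,d}$.
\begin{itemize}
\item[(i)] For any vectors $g_\ell$ indexed by dyadic $\ell$, $\|\sum_\ell F_\ell'g_\ell\|^2\le C\sum_\ell\|g_\ell\|^2$. In particular $\|F_\ell\|\le C$.
\item[(ii)] Every row of $F_\ell$ has norm at least $c$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For $0<|\omega|\le\pi$ and $x=\ell|\omega|$,
\[
|\psi_\ell(e^{i\omega})|^2\le C\ell\min(1,x)^{2q+2}x^{-2-2d}\le C\ell\min(x,x^{-2}).
\]
Let $\phi(x)=\min(x,1/x)^{1/2}$. Then $\sum_\ell\phi(\ell|\omega|)\le C$, and $|\psi_\ell(e^{i\omega})|^2/\phi(x)\le C\ell\min(1,x^{-3/2})$. Let $\wh g_\ell(x)=\sum_kg_{\ell k}e^{-ikx}$. Extending the index $t$ to all integers, Parseval's identity and the Cauchy--Schwarz inequality give
\[
\Big\|\sum_\ell F_\ell'g_\ell\Big\|^2\le\frac1{2\pi}\int_{-\pi}^\pi\Big|\sum_\ell\psi_\ell(e^{i\omega})\wh g_\ell(\ell\omega)\Big|^2d\omega
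\le C\sum_\ell\int_{\mathbb R}\min(1,|x|^{-3/2})|\wh g_\ell(x)|^2dx .
\]
As $\wh g_\ell$ has period $2\pi$, the last integral is at most $C\|g_\ell\|^2$.

(ii) Each row contains $\psi_{\ell,j}=\ell^{-1/2-d}a_j(1+d)$ for $0\le j<\ell$. Moreover $\sum_{j<\ell}a_j(1+d)=a_{\ell-1}(2+d)\ge c\ell^{1+d}$. Hence $\sum_{j<\ell}\psi_{\ell,j}^2\ge\ell^{-1}(\sum_{j<\ell}\psi_{\ell,j})^2\ge c$.
\end{proof}

\begin{lemma}\label{l7}
Let Condition 2 hold. Let $g\mapsto L_g$ be a linear map from a Euclidean space into matrices with $np$ columns. Suppose $\|L_g\|\le\|\Lambda g\|$ and $\|L_g\|_F\le\varphi\|g\|$, where $\Lambda$ is positive definite. For $x>0$ put $\gamma^2=\|\Lambda\|_F^2+x\|\Lambda\|^2$. Then with probability at least $1-2e^{-x}$,
\[
\sup_{\|g\|\le1}\big|\|L_gu\|^2-\E\|L_gu\|^2\big|\le C\gamma(\gamma+\varphi).
\]
\end{lemma}

\begin{proof}
We use Theorem 3.1 of Krahmer, Mendelson and Rauhut (2014). Let $\mathcal A$ be a set of matrices with radii $R_F$ and $R_2$ in the Frobenius and operator norms. Let $\gamma_2$ be its Talagrand functional in the operator norm. For a finite vector $\ve$ as in Condition 2 and $v>0$, that theorem states that
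\begin{multline*}
\Pr\Big\{\sup_{L\in\mathcal A}\big|\|L\ve\|^2-\E\|L\ve\|^2\big|\ge C\big(\gamma_2(\gamma_2+R_F)+R_FR_2\big)+v\Big\}\\
\le2\exp\Big\{-c\min\Big(\frac{v^2}{R_2^2(\gamma_2+R_F)^2},\frac v{R_2^2}\Big)\Big\}.
\end{multline*}
Take $\mathcal A=\{L_g\Gamma:\|g\|\le1\}$, so that $R_F\le\kappa\varphi$ and $R_2\le\kappa\|\Lambda\|$. This set is a $\kappa$-Lipschitz image of the ellipsoid $\{\Lambda g:\|g\|\le1\}$, whose Gaussian width is at most $\|\Lambda\|_F$. The majorizing measure theorem (Talagrand 2014) says that the $\gamma_2$ functional of a Euclidean set is comparable to its Gaussian width. Hence $\gamma_2\le C\|\Lambda\|_F$, and $v=C\gamma(\gamma+\varphi)$ gives the claim. For countable $\ve$, truncate the sequence and pass to the limit.
\end{proof}

For $1\le i\le p$, let $X_{\ell,[i]}$ consist of the first $i$ columns of $X_\ell$. Let $M=M_{\ell,i}$ have columns $F^{(\bar K)}_{\ell,d_j}u^j$, $j\le i$. Differencing the rows of $X_{\ell,[i]}$ a further $\bar K-K$ times produces $M\,\mathrm{diag}(\ell^{d_1},\dots,\ell^{d_i})$. Each differencing has norm at most 2, so
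\begin{equation}\label{XM}
\lambda_i(X_{\ell,[i]}'X_{\ell,[i]})\ge c\,\ell^{2d_i}\lambda_i(M'M).
\end{equation}
Further, $Mv=L_vu$ with $L_v=(v_1F^{(\bar K)}_{\ell,d_1},\dots,v_iF^{(\bar K)}_{\ell,d_i},0,\dots,0)$. The matrix $L_vL_v'$ is the sum of $v_j^2F^{(\bar K)}_{\ell,d_j}F^{(\bar K)\prime}_{\ell,d_j}$ over $j\le i$. So Lemma \ref{l6} gives, for $m\ge2\bar K+2$,
\begin{equation}\label{Lv}
\|L_v\|\le C\|v\|,\qquad cm\|v\|^2\le\|L_v\|_F^2\le Cm\|v\|^2 .
\end{equation}
Finally, define
\[
V_\ell=\sum_{j>s}\ell^{2d_j},\qquad r_\ell=V_\ell/\ell^{2\delta},\qquad \nu_\ell=m_\ell\ell^{2\delta}+V_\ell=\ell^{2\delta}(m_\ell+r_\ell).
\]
Note that $r_\ell\le r$, that $r_\ell$ is nonincreasing in $\ell$, and that $\ell\nu_\ell$ is nondecreasing.

\begin{lemma}\label{l8}
Under Conditions 1 and 2 there is a constant $H_0$ with the following properties.
\begin{itemize}
\item[(i)] If $m\ge H_0i$, then $\lambda_i(X_{\ell,[i]}'X_{\ell,[i]})\ge cm\ell^{2d_i}$ with probability at least $1-2e^{-cm}$.
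\item[(ii)] If $m\ge2H_0s$, then $c\nu_\ell\le\lambda_{s+1}(\wh W_\ell)\le C\nu_\ell$ with probability at least $1-4e^{-cm}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By (\ref{Lv}), $cm\le\E\|Mv\|^2\le Cm$ for unit $v$. Apply Lemma \ref{l7} with $\Lambda=CI_i$, $\varphi^2=Cm$ and $x=\eta m$. The deviation is at most $C\{i+\eta m+(im+\eta m^2)^{1/2}\}$. For small $\eta$ and large $H_0$ it follows that
\begin{equation}\label{Mtwo}
cmI_i\preceq M'M\preceq CmI_i
\end{equation}
with the stated probability. Now use (\ref{XM}).

(ii) Write $X_{\ell2}'g=L_gu$. The rows of $L_g$ have disjoint supports and norms $\ell^{d_j}\|F^{(K)\prime}_{\ell,d_j}g\|$, $j>s$. Hence $\|L_g\|\le C\ell^\delta\|g\|$ and $\|L_g\|_F^2\le CV_\ell\|g\|^2$. Let $\Omega=\E X_{\ell2}X_{\ell2}'$, a matrix of size at most $m$. Then $\|\Omega\|\le CV_\ell$, and $\tr\,\Omega\ge cmV_\ell$ by Lemma \ref{l6}(ii). Since $\tr\,\Omega\le s\|\Omega\|+m\lambda_{s+1}(\Omega)$, we have $\lambda_{s+1}(\Omega)\ge cV_\ell$ for large $H_0$. Lemma \ref{l7} with $x=m$ gives, with probability at least $1-2e^{-m}$,
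\[
\|X_{\ell2}X_{\ell2}'-\Omega\|\le C\{m\ell^{2\delta}+(m\ell^{2\delta}V_\ell)^{1/2}\}.
\]
On this event $\lambda_{s+1}(X_\ell'X_\ell)\le\|X_{\ell2}\|^2\le C\nu_\ell$, and
\[
\lambda_{s+1}(X_\ell'X_\ell)\ge\lambda_{s+1}(X_{\ell2}X_{\ell2}')\ge cV_\ell-Cm\ell^{2\delta}.
\]
Part (i) with $i=s+1$ and interlacing give $\lambda_{s+1}(X_\ell'X_\ell)\ge cm\ell^{2\delta}$. A suitable convex combination of the two lower bounds is at least $c\nu_\ell$. Conclude by (\ref{WX}).
\end{proof}

\subsection{Proof for Section 3.1}

\noindent{\bf Proof of Theorem \ref{t1}.}
By (\ref{DD}) it suffices to bound $D_*$. Let $H\ge2H_0$ be a large constant depending on $\alpha$. If $n<Hs$, then $\cJ\le nH^{2\Delta}\le H^{1+2\kappa}p$. In that case $\rho\ge c$ and there is nothing to prove. Otherwise let $\ell_*$ be the largest $\ell\in\cL$ with $m_\ell\ge Hs$. Every $\ell\in\cL$ then satisfies $\ell\le2H\ell_*$.

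\emph{Step 1: the normalizers.} Outside an event of probability at most $\sum_{\ell\le\ell_*}6e^{-cm_\ell}\le Ce^{-cHs}$, the conclusions of Lemma \ref{l8}(i), with $i=s$, and of Lemma \ref{l8}(ii) hold for all $\ell\le\ell_*$. As $\ell\nu_\ell$ is nondecreasing, it follows that $c\nu_\ell\le\wh\nu_\ell\le C\nu_\ell$ for $\ell\le\ell_*$. For $\ell>\ell_*$ we have $\wh\nu_\ell\ge c\nu_{\ell_*}/(2H)$ and $\nu_\ell\le(2H)^{2\delta}\nu_{\ell_*}$. Thus
\begin{equation}\label{nu}
\wh\nu_\ell\ge c\nu_\ell\quad(\ell\in\cL),\qquad \wh\nu_\ell\le C\nu_\ell\quad(\ell\le\ell_*).
\end{equation}
Define the nonrandom numbers
\[
w_\ell=\frac p{(p+m_\ell)\nu_\ell},\qquad
\theta_\ell=w_\ell m_\ell\ell^{2\delta}=\frac p{p+m_\ell}\cdot\frac{m_\ell}{m_\ell+r_\ell}\le1 .
\]

\emph{Step 2: the signal.} By (\ref{WX}), interlacing and Step 1,
\[
\lambda_s(\wh W)\ge c\,\lambda_s\Big(\sum_{\ell\le\ell_*}w_\ell X_{\ell1}'X_{\ell1}\Big)
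\ge c\sum_{\ell\le\ell_*}w_\ell m_\ell\ell^{2d_s}=c\sum_{\ell\le\ell_*}\theta_\ell\ell^{2\Delta}.
\]
Since $r_{2\ell}\ge4^{-\delta}r_\ell$, we have $\theta_{2\ell}\le C\theta_\ell$. At most $1+\log_2H$ scales in $\cL$ exceed $\ell_*$. Therefore
\begin{equation}\label{signal}
\lambda_s(\wh W)\ge c\sum_{\ell\in\cL}\theta_\ell\ell^{2\Delta}.
\end{equation}

\emph{Step 3: the noise.} Let $S$ stack the matrices $w_\ell^{1/2}X_{\ell2}$, $\ell\in\cL$, vertically. By (\ref{WX}) and (\ref{nu}), $\|N'\wh WN\|\le C\|S\|^2$. For $g=(g_\ell)$ write $S'g=L_gu$. The rows of $L_g$ have disjoint supports. By Lemma \ref{l6}(i), the row for component $j>s$ has squared norm
\[
\Big\|\sum_\ell w_\ell^{1/2}\ell^{d_j}F^{(K)\prime}_{\ell,d_j}g_\ell\Big\|^2\le C\sum_\ell w_\ell\ell^{2d_j}\|g_\ell\|^2 .
\]
Taking the maximum and the sum over $j$, and using $w_\ell V_\ell\le1$, we obtain
\[
\|L_g\|^2\le C\sum_\ell(\theta_\ell/m_\ell)\|g_\ell\|^2,\qquad \|L_g\|_F^2\le C\|g\|^2 .
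\]
So Lemma \ref{l7} applies with $\varphi=C$ and a diagonal $\Lambda$ satisfying $\|\Lambda\|_F^2\le C\sum_\ell\theta_\ell$ and $\|\Lambda\|^2\le C/s$. With $x=Hs$ it gives, outside an event of probability at most $2e^{-Hs}$,
\begin{equation}\label{noise}
\|N'\wh WN\|\le C\Big(1+\sum_{\ell\in\cL}\theta_\ell\Big).
\end{equation}
For large $H$, the exceptional events together have probability at most $\alpha^s$.

\emph{Step 4: comparison with equal orders.} Write $\theta_\ell=\theta_\ell^0\beta_\ell$, where
\[
\theta_\ell^0=\frac{pm_\ell}{(p+m_\ell)^2},\qquad \beta_\ell=1+\frac{p-r_\ell}{m_\ell+r_\ell}.
\]
Then $\sum_\ell\theta_\ell^0\le\sum_\ell\min(m_\ell/p,p/m_\ell)\le4$ and $\beta_\ell\ge1$. Both $\beta_\ell$ and $\ell^{2\Delta}$ are nondecreasing in $\ell$. Chebyshev's sum inequality with weights $\theta_\ell^0$ therefore gives
\[
\frac{\sum_\ell\theta_\ell}{\sum_\ell\theta_\ell\ell^{2\Delta}}\le\frac{\sum_\ell\theta^0_\ell}{\sum_\ell\theta^0_\ell\ell^{2\Delta}} .
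\]
With (\ref{basic}), (\ref{signal}) and (\ref{noise}), this yields $D_*^2\le C/\sum_{\ell\in\cL}\theta_\ell^0\ell^{2\Delta}$. The intervals $[m_\ell/2,m_\ell]$, $\ell\in\cL$, cover $[s,n]$. If such an interval meets $[s,2p]$, then $m_\ell\le4p$, and so
\[
\theta^0_\ell\ell^{2\Delta}\ge\frac{m_\ell\ell^{2\Delta}}{25p}\ge\frac cp\int_{m_\ell/2}^{m_\ell}(n/x)^{2\Delta}dx .
\]
Summing gives $D_*^2\le Cp/\cJ$. As $D_*\le1$, the proof is complete.\hfill$\Box$

\subsection{Proofs for Section 3.2}

Put $m_0=\min(2p,n)$ and $\ell=n/m_0\ge1$, which need not be dyadic here. Since $m_0\ge2s$,
\begin{equation}\label{J}
\cJ\ge cs(n/s)^{2\Delta},\qquad \cJ\ge m_0\ell^{2\Delta}/2,\qquad \rho\le\ell^{-\Delta}.
\end{equation}
The last inequality follows from the second if $m_0=2p$, and from $\ell=1$ otherwise. Let $\varrho=1-1/\ell$ and
\[
h(z)=(1-\varrho z)^{-\Delta}=\sum_{j\ge0}h_jz^j,\qquad f(z)=(1-z)^{-\Delta}-h(z)=\sum_{j\ge0}f_jz^j .
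\]
Let $T=(f_{t-t'})_{1\le t,t'\le n}$, with $f_j=0$ for $j<0$.

\begin{lemma}\label{l9}
$T=T_0+T_1$, where $T_0$ has rank at most $k=\lfloor s/2\rfloor$ and $\|T_1\|_F^2\le C\cJ$.
\end{lemma}

\begin{proof}
Put $\wt f(\omega)=f(e^{-1/n+i\omega})$. By Cauchy's formula, for all $t$ and $t'$,
\begin{equation}\label{cauchy}
f_{t-t'}=\frac{e^{(t-t')/n}}{2\pi}\int_{-\pi}^\pi\wt f(\omega)e^{-i\omega t}e^{i\omega t'}d\omega .
\end{equation}
We have $|1-\lambda e^{i\omega}|\ge|\omega|/\pi$ for $0\le\lambda\le1$, and also $f(z)=\int_\varrho^1\Delta z(1-\lambda z)^{-\Delta-1}d\lambda$. Hence
\[
|\wt f(\omega)|\le C|\omega|^{-\Delta}\min\{1,(\ell|\omega|)^{-1}\}.
\]
In addition, $|\wt f(\omega)|\le2(1-e^{-1/n})^{-\Delta}\le Cn^\Delta$.

Split the integral (\ref{cauchy}) at $|\omega|=\omega_0=s/(16n)$. By Parseval's identity and (\ref{J}), the matrix arising from $|\omega|>\omega_0$ has squared Frobenius norm at most
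\begin{equation}\label{high}
Cn\int_{|\omega|>\omega_0}|\wt f(\omega)|^2d\omega\le C\int_{s/16}^\infty(n/x)^{2\Delta}\min(1,m_0/x)^2dx\le C\cJ .
\end{equation}
On $|\omega|\le\omega_0$, replace $e^{-i\omega t}$ by $\sum_{j<k}(-i\omega t)^j/j!$, and call the resulting matrix $T_0$. It is real, by conjugate symmetry. Each of its columns is $e^{t/n}$ times a polynomial in $t$ of degree less than $k$, so its rank is at most $k$. The Taylor remainder is at most $(s/16)^k/k!\le(3e/16)^k$, because $s\le3k$ when $k\ge1$. The matrix of remainders thus has squared Frobenius norm at most
\[
Cn^2\omega_0^2n^{2\Delta}(3e/16)^{2k}\le Cs^{1+2\Delta}(3e/16)^{2k}\cdot s(n/s)^{2\Delta}\le C\cJ .\qedhere
\]
\end{proof}

\noindent{\bf Proof of Theorem \ref{t2}.}
\emph{Step 1: a family of models.} Let $(\ve_{t1}',\ve_{t2}')'$, $t\in\mathbb Z$, be independent $N(0,I_p)$ vectors, partitioned into $s$ and $r$ coordinates. For an $s\times r$ matrix $B$ define
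\[
u_{t1}=\ve_{t1},\qquad u_{t2}=\ve_{t2}-B'\sum_{j\ge0}h_j\ve_{t-j,1},\qquad A=\begin{pmatrix}I_s&0\\B'&I_r\end{pmatrix}.
\]
Suppose $\|B\|\le\rho$. As $|h(e^{i\omega})|\le\ell^\Delta\le1/\rho$, both $A$ and the transfer function of $u_t$ have singular values in $[1/2,2]$. The model then belongs to $\mathcal P$. Denote its cointegration space by $\cC_B$ and the projection on it by $P_B$. We have
\[
B'-\wt B'=(-\wt B',\,I_r)\,(P_{\wt B}-P_B)\,(I_s,\,B)' ,
\]
so that
\begin{equation}\label{BP}
\|B-\wt B\|_F\le2\|P_B-P_{\wt B}\|_F\qquad\mbox{if }\|B\|,\|\wt B\|\le1 .
\end{equation}

\emph{Step 2: reduction to a regression.} The first $s$ coordinates of $y_t$ are functions of $\{\ve_{t1}\}$. Applying the invertible truncated filter $(1-z)^\delta$ to the last $r$ coordinates gives $B'G_t+\ve_{t2}$, where
\[
G_t=\sum_{t'=1}^tf_{t-t'}\ve_{t'1}-\sum_{j\ge t}h_j\ve_{t-j,1}.
\]
We may thus suppose that the statistician observes the whole sequence $\{\ve_{t1}\}$ and the matrix $GB+E_2$. Here $G$, $E_1$ and $E_2$ have rows $G_t'$, $\ve_{t1}'$ and $\ve_{t2}'$, $1\le t\le n$, and $E_2$ is independent of $\{\ve_{t1}\}$.

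Since $jh_j\le Cj^\Delta e^{-j/\ell}\le C\ell^\Delta$ and $\sum_jh_j=\ell^\Delta$, we have $\sum_jjh_j^2\le C\ell^{2\Delta}\le C\cJ$. With Lemma \ref{l9}, this gives
\[
G=T_0E_1+R,\qquad \E\|R\|_F^2\le s\|T_1\|_F^2+s\sum_jjh_j^2\le Cs\cJ .
\]
Let $\mathcal E$ be the event $\|R\|_F^2\le Cs\cJ/\alpha$, which has probability at least $1-\alpha$. The matrices $G$ and $R$ agree on the null space of $T_0E_1$, which has dimension at least $s/2$. On $\mathcal E$, at most $s/4$ eigenvalues of $R'R$ exceed $4C\cJ/\alpha$. By the Courant--Fischer theorem, at least $q=\lceil s/4\rceil$ eigenvalues of $G'G$ are then at most $4C\cJ/\alpha$.

\emph{Step 3: a Bayes bound.} Give $B$ independent $N(0,\sigma^2)$ entries, with $\sigma^2=\alpha^2\rho^2/(4p)\le1/\cJ$. The standard bound $\E\|B\|\le\sigma(\sqrt r+\sqrt s)\le\alpha\rho$ gives $\Pr(\|B\|>\rho)\le\alpha$. Given the observations, the columns of $B$ are independent Gaussian vectors with covariance matrix $(G'G+\sigma^{-2}I_s)^{-1}$. On $\mathcal E$, this matrix has at least $q$ eigenvalues above $c_1\sigma^2$, for a constant $c_1>0$.

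By (\ref{BP}), the set $\{B:\|B\|\le\rho,\ D(\wt\cC,\cC_B)\le\eta\}$ lies in a Frobenius ball of squared radius $32r\eta^2$. By Anderson's (1955) inequality, a Gaussian law gives most mass to the ball centred at its mean. On $\mathcal E$, the posterior probability of the set is therefore at most
\[
\Pr(c_1\sigma^2\chi^2_{qr}\le32r\eta^2).
\]
Since $\Pr(\chi^2_j\le xj)\le(ex)^{j/2}$ for $0<x<1$, this is at most $\alpha$ when $\eta^2=c_2s\sigma^2$ with $c_2$ small.

The event $\{\|B\|\le\rho,\ D(\wt\cC,\cC_B)>\eta\}$ thus has probability at least $1-3\alpha$. Hence, for some fixed $B$ with $\|B\|\le\rho$, we have $D>\eta=c(s/p)^{1/2}\rho$ with at least that probability. The bound for $D_*$ follows from (\ref{DD}). Replacing $\alpha$ by $\alpha/3$ proves the first assertion.

For the second assertion take $h=0$, so that the $u_t$ are independent $N(0,I_p)$. The only change is in (\ref{high}), whose middle term becomes $C\int_{s/16}^\infty(n/x)^{2\Delta}dx$. For $\Delta>1/2$ this is at most $C\cJ/(2\Delta-1)$.\hfill$\Box$

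\subsection{Proofs for Sections 3.3 and 3.4}

\begin{lemma}\label{l10}
Let $\ve$ be as in Condition 3. There is a constant $t_0>0$ such that, for every matrix $L$ with finitely many rows and $\|L\|\le1$,
\[
\E\exp(-t_0^2\|L\ve\|^2/2)\le C\exp(-c\|L\|_F^2).
\]
\end{lemma}

\begin{proof}
By Taylor's theorem and the moment bound, there is $t_0>0$ with $|\E e^{it\ve_j}|\le e^{-t^2/4}$ for $|t|\le t_0$ and all $j$. Let $g$ be a standard Gaussian vector independent of $\ve$. Put $\chi(x)=\max\{0,\min(|x|,1-|x|)\}$ and $\Phi(g)^2=\sum_j\chi((L'g)_j)^2$. Conditioning first on $\ve$ and then on $g$,
\[
\E\exp(-t_0^2\|L\ve\|^2/2)=\E\exp(it_0g'L\ve)\le\E\exp\{-t_0^2\Phi(g)^2/4\}.
\]
Each $(L'g)_j$ is Gaussian with variance $\sigma_j^2\le1$, so $\E\chi((L'g)_j)^2\ge c\sigma_j^2$. Hence $\E\Phi^2\ge c\|L\|_F^2$. The function $\Phi$ is 1-Lipschitz. Gaussian concentration therefore gives $(\E\Phi)^2\ge c\|L\|_F^2-1$ and $\Pr(\Phi\le\E\Phi/2)\le\exp\{-(\E\Phi)^2/8\}$. The claim follows.
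\end{proof}

\noindent{\bf Proof of Theorem \ref{t3}.}
Let $M=M_{\ell,s}$. By (\ref{Lv}) and Lemma \ref{l10} there are constants $\lambda,c_0>0$ such that $\E\exp(-\lambda\|Mv\|^2)\le Ce^{-c_0m}$ for unit $v$, and hence for all $\|v\|\ge1$. We make this uniform in $v$ by smoothing, in the spirit of Oliveira (2016). Let $v_s$ be the volume of the unit ball of $\mathbb R^s$, and put
\[
Y=v_s^{-1}\int_{1\le\|v\|\le3}\exp(-\lambda\|Mv\|^2)\,dv,\qquad\mbox{so that}\qquad \E Y\le C3^se^{-c_0m}.
\]
By (\ref{Lv}) and Markov's inequality, $\|M\|_F^2\le C_1ms$ with probability at least $1-\alpha/3$, where $C_1$ depends on $\alpha$. Choose $\eta\in(0,1)$ with $\lambda\eta(4+C_1)\le c_0/2$.

Suppose that $\|M\|_F^2\le C_1ms$ and that $\|Mv_0\|^2\le\eta m$ for some unit $v_0$. The ball with centre $2v_0$ and radius $\eta^{1/2}$ lies in the domain of integration. The average of $\|Mv\|^2$ over this ball is at most $4\eta m+\eta\|M\|_F^2/s$. By Jensen's inequality, $Y\ge\eta^{s/2}e^{-c_0m/2}$. By Markov's inequality, this has probability at most $C(3\eta^{-1/2})^se^{-c_0m/2}$, which is below $\alpha/3$ if $m\ge Hs$ with $H$ large.

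Thus $\lambda_s(M'M)\ge\eta m$ with probability at least $1-2\alpha/3$. Then $\lambda_s(\wh W_\ell)\ge cm\ell^{2d_s}$, by (\ref{WX}), (\ref{XM}) and interlacing. On the other hand, (\ref{WX}), Lemma \ref{l6} and Condition 3 give
\[
\E\,\tr(N'\wh W_\ell N)\le\kappa^2\E\|X_{\ell2}\|_F^2\le Cmr\ell^{2\delta}.
\]
Markov's inequality and the second part of (\ref{basic}) complete the proof.\hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{t4}.}
Under the present assumptions, the proof of (\ref{Mtwo}) applies with $K$ in place of $\bar K$ and $i=p$. In that case $X_\ell=M\,\mathrm{diag}(\ell^{d_1},\dots,\ell^{d_p})$. Since $m/p\ge(n/p)^{1/2}\to\infty$, with probability tending to one we have
\[
cm\ell^{2d_i}\le\lambda_i(\wh W_\ell)\le Cm\ell^{2d_i}\qquad\mbox{for all }i.
\]
Hence $\max_i|\wh d_i-d_i|\le C/\log\ell$. The threshold in (\ref{dhat}) tends to zero more slowly than this bound, which gives the second assertion.\hfill$\Box$

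\subsection{Proof for Section 4}

\noindent{\bf Proof of Proposition \ref{p5}.}
The estimator is equivariant under orthogonal maps, so we take $A=I_p$. Let $\wt x_t=x_t-\bar x$ and $\wt x^i=(\wt x^i_1,\dots,\wt x^i_n)'$. For $i\ge2$ we have $\|\wt x^i\|=O_p(n)$. The variable $\wt x_1^1$ is centred Gaussian with variance of exact order $n^5$. Hence $\|\wt x^1\|^{-1}\le|\wt x^1_1|^{-1}=O_p(n^{-5/2})$.

For a unit vector $v$ put $\zeta_t=v'\wt x_t$ and $g_j(v)=\sum_{t=1}^{n-j}\wt x^1_t\zeta_{t+j}$. The estimated cointegrating vector $\wh v$ minimizes
\[
Q(v)=\sum_{j=0}^{j_0}\|\wh\Sigma_j'v\|^2=n^{-2}\sum_{j=0}^{j_0}\Big\{g_j(v)^2+\sum_{i\ge2}\Big(\sum_{t=1}^{n-j}\wt x_t^i\zeta_{t+j}\Big)^2\Big\}.
\]
The definition of $g_0$ gives $|v_1|\,\|\wt x^1\|\le|g_0(v)|/\|\wt x^1\|+\sum_{i\ge2}\|\wt x^i\|$. So for any random unit vector $v$,
\begin{equation}\label{zeta}
g_0(v)=O_p(n^2)\quad\mbox{implies}\quad\|\zeta\|=O_p(n).
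\end{equation}
The $j_0+1=p-1$ linear equations $g_j(v)=0$ have a unit solution $v^*$. By (\ref{zeta}) and the Cauchy--Schwarz inequality, $Q(v^*)=O_p(n^2)$. Hence $Q(\wh v)=O_p(n^2)$, and $g_j(\wh v)=O_p(n^2)$ for every $j\le j_0$.

From now on take $v=\wh v$, so that $\|\zeta\|=O_p(n)$ by (\ref{zeta}). Collecting the coefficients of each $\zeta_t$,
\[
g_0-2g_1+g_2=\sum_{t=3}^n\zeta_t(x_t^1-2x^1_{t-1}+x^1_{t-2})+(x_2^1-x_1^1)\zeta_2-\wt x_1^1(\zeta_2-\zeta_1).
\]
The second differences of $x_t^1$ form a random walk. The first two terms on the right are therefore $O_p(n^2)$, as is the left side. It follows that
\[
\wh v'\xi=\zeta_2-\zeta_1=O_p(n^{-1/2}).
\]
Let $e_p$ be the last coordinate vector, which spans $\cC$. Then $D=\|e_p-(\wh v'e_p)\wh v\|$, and so $|\xi^p|=|\xi'e_p|\le\|\xi\|D+|\wh v'\xi|$. This proves the proposition.\hfill$\Box$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

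Abry, P., Boniece, B. C., Didier, G. and Wendt, H. (2021). On high-dimensional wavelet eigenanalysis. arXiv:2102.05761.

Abry, P. and Didier, G. (2018). Wavelet eigenvalue regression for $n$-variate operator fractional Brownian motion. {\sl J. Multivariate Anal.} 168, 75--104.

Abry, P., Didier, G., Orejola, O. and Wendt, H. (2024). On the empirical spectral distribution of large wavelet random matrices based on mixed-Gaussian fractional measurements in moderately high dimensions. arXiv:2401.02815.

Ammon, D., Hartl, T. and Tschernig, R. (2026). Estimation and model selection in factor models with long memory. arXiv:2611.22289.

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. {\sl Proc. Amer. Math. Soc.} 6, 170--176.

Bykhovskaya, A. and Gorin, V. (2022). Cointegration in large VARs. {\sl Ann. Statist.} 50, 1593--1617.

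Chen, W. W. and Hurvich, C. M. (2006). Semiparametric estimation of fractional cointegrating subspaces. {\sl Ann. Statist.} 34, 2939--2979.

Engle, R. F. and Granger, C. W. J. (1987). Co-integration and error correction: representation, estimation, and testing. {\sl Econometrica} 55, 251--276.

Gao, Z. and Tsay, R. S. (2021). Modeling high-dimensional unit-root time series. {\sl Int. J. Forecasting} 37, 1535--1555.

Harris, D. (1997). Principal components analysis of cointegrated time series. {\sl Econometric Theory} 13, 529--557.

Hualde, J. and Robinson, P. M. (2007). Root-$n$-consistent estimation of weak fractional cointegration. {\sl J. Econometrics} 140, 450--484.

Johansen, S. (1991). Estimation and hypothesis testing of cointegration vectors in Gaussian vector autoregressive models. {\sl Econometrica} 59, 1551--1580.

Krahmer, F., Mendelson, S. and Rauhut, H. (2014). Suprema of chaos processes and the restricted isometry property. {\sl Comm. Pure Appl. Math.} 67, 1877--1904.

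Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. {\sl Probab. Theory Related Fields} 166, 1175--1194.

Onatski, A. and Wang, C. (2018). Alternative asymptotics for cointegration tests in large VARs. {\sl Econometrica} 86, 1465--1478.

Robinson, P. M. and Marinucci, D. (2001). Narrow-band analysis of nonstationary processes. {\sl Ann. Statist.} 29, 947--986.

Smeekes, S. and Wijler, E. (2021). An automated approach towards sparse single-equation cointegration modelling. {\sl J. Econometrics} 221, 247--276.

Stock, J. H. and Watson, M. W. (1988). Testing for common trends. {\sl J. Amer. Statist. Assoc.} 83, 1097--1107.

Talagrand, M. (2014). {\sl Upper and Lower Bounds for Stochastic Processes}. Springer.

Zhang, R., Robinson, P. and Yao, Q. (2019). Identifying cointegration by eigenanalysis. {\sl J. Amer. Statist. Assoc.} 114, 916--927. arXiv:1505.00821.
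}

\end{document}
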